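# How Stable Can a GNN Be If It Must Answer a Query?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are applied to a relational database by encoding it as a graph. Recent bounds certify how far the resulting embeddings can move when tuples are added or removed, and graph constructions have been compared by their stability. A constant embedding is perfectly stable, however, so we ask for the best certificate among networks that still answer a given Boolean query. We determine it for every query, up to absolute constants, optimizing over all encodings, depths, widths and activations. For normalized networks it is the *positive-weight adversary bound* of the query, a quantity from quantum complexity theory. One encoding, a weighted path, attains the optimum for all queries at once. For linear networks on additive encodings, the optimum is instead the *quantum query complexity* of the query. Consequently, ReLU can improve the optimal certificate on $n$ tuples from $\Omega(n)$ to $O(1)$. We also determine the optimum for unions of conjunctive queries, and show that the 5-DB construction is polynomially suboptimal.

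## 1 Introduction and Motivation

Embeddings of a database are useful only if they withstand updates. The paper *Stable GNN Embeddings for Relational Data* (Anonymous), henceforth SGE, studies this requirement for Signal Processing GNNs (SPGNNs). It bounds the change of the embeddings by a constant times the operator norm of the change of the graph. The constant depends on the filters, and has no explicit dependence on the number of nodes. SGE then compares several database-to-graph constructions experimentally.

This leaves open how small the constant can be when the embeddings must carry information, for instance whether a join is empty or a constraint is violated. The designer chooses both the graph and the network, so the answer should be a property of the query alone.

Our **first contribution** identifies this property (Section 4). We refine the bound of SGE so that it records which tuples were updated. This yields a lower bound for every encoding and every SPGNN. We match it with ReLU networks on a single encoding that does not depend on the query.

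Our **second contribution** solves the same problem for linear networks. Gama et al. (2020) argued that nonlinearities let a GNN be both stable and discriminative. We show that, for Boolean queries, the gain is the ratio between the general and the positive-weight adversary bounds, up to constants. Section 5 gives the consequences for relational queries.

## 2 Related Work

**Stability of GNNs** Gama et al. (2020) bound the effect of small perturbations, and SGE gives a global bound. Gany et al. (2026) extend it to other architectures and compare it with a bound on the size of the outputs. Gao et al. (2023) relate stability bounds to the capacity of filter families. To our knowledge, no earlier work determines the best bound compatible with a given query. Expressiveness over databases has been studied without norm constraints (Cucumides & Geerts, 2026; Schönherr et al., 2026).

**Norm-constrained networks** Goujon (2026) and Murari et al. (2026) prove that networks with nonexpansive layers approximate all Euclidean 1-Lipschitz maps. Our Lemma 10 is a bias-free variant of Goujon's interpolation lemma. In a GNN, these results control the computation within a node. We also need to move signals between nodes without loss, using shared weights (Lemma 11).

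**Adversary bounds** The positive-weight bound originates with Ambainis (2002) and refines the hybrid argument of Bennett et al. (1997). Our lower bound extends these arguments from unitary steps to lossy, nonlinear ones. The bound is not tight for quantum algorithms, even if they only have to produce distinguishable states (Ben-David & Kothari, 2019). We know of no earlier computational model for which it is tight.

Our upper bound borrows the *catalyst* of Belovs & Yolcu (2023), a small input-dependent vector that is restored after each query and can be omitted at the start. Our linear result adapts known ideas on span programs and continuous-time queries (Farhi et al., 2008; Reichardt, 2011; Lee et al., 2011).

## 3 Graph Neural Networks on Databases

### 3.1 Preliminaries

**Databases** Fix $n\ge3$ candidate tuples over any schema, and identify them with $[n]$. A database is a set $D\subseteq[n]$. A *query* is a nonconstant map $q:\mathcal D\to\{0,1\}$ on a family $\mathcal D$ of databases. It is *total* if $\mathcal D$ contains all databases.

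**Encodings** An *encoding* assigns to every $D\subseteq[n]$ a real symmetric $N\times N$ graph shift operator $S_D$. As in SGE, the node set is fixed and updates change edges. Define

$$E_t(u,v)=\max_D|S_{D\cup\{t\}}(u,v)-S_{D\setminus\{t\}}(u,v)|,\qquad \rho=\Big\|\sum_tE_t\Big\|_{op}.$$

The encoding is *additive* if $S_D=S_\emptyset+\sum_{t\in D}E_t$, that is, if each tuple contributes fixed edges of nonnegative weight. Then $\rho=\|S_{[n]}-S_\emptyset\|_{op}$ is the size of the largest update. In general, $\rho$ charges an edge once for each tuple on which it depends. Without such a charge, one could simply write $q(D)$ on an edge.

### 3.2 Signal Processing GNNs

**Construction** An SPGNN with order-one filters starts from a feature matrix $X^{(0)}$, independent of $D$, and computes

$$X^{(l)}=\sigma_l\big(T_{l,D}X^{(l-1)}\big),\qquad T_{l,D}X=XU_l+S_DXW_l,\qquad l=1,\dots,L.$$

The activations act entrywise, are 1-Lipschitz, vanish at $0$, and may depend on the layer and the feature. A *ReLU network* uses only ReLU and the identity. A *linear network* uses only the identity. Feature matrices carry the Frobenius norm.

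We write $\Phi_D=X^{(L)}$. The network *answers* $q$ if it has one output feature and, for some fixed node $o$, $|\Phi_D(o)-q(D)|\le1/3$ for all $D\in\mathcal D$.

**Certificates** With $h_l=\max_{D\subseteq[n]}\|T_{l,D}\|_{op}$, define the *range bound* and the *stability constant*

$$R=\|X^{(0)}\|\prod_lh_l,\qquad M=\rho\,\|X^{(0)}\|\sum_l\|W_l\|_{op}\prod_{j\ne l}h_j .$$

The factor $\rho$ makes $M$ independent of the unit in which edge weights are measured. We call the network *normalized* if $R\le1$.

## 4 Optimal Stability of SPGNNs

### 4.1 Existing Results

The arguments of Lemma 3 and Theorem 2 of SGE, run with the operator norms of whole layers, give

$$\|\Phi_D\|\le R,\qquad \|\Phi_D-\Phi_{D'}\|\le M\,\|S_D-S_{D'}\|_{op}/\rho. \tag{1}$$

SGE takes one input feature $x$, one output feature and width at most $F$. It bounds the slopes of the scalar filters by $A$, and their values on the spectra by $\|H\|_\infty$. Bounding each layer by its entries gives $M\le LA(F\|H\|_\infty)^{L-1}\rho\|x\|$. Lower bounds on $M$ therefore apply to the constant of SGE as well.

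We use the minimization forms of the two adversary bounds (Špalek & Szegedy, 2006; Reichardt, 2011).

**Definition 4.1.** $\mathrm{ADV}^+(q)$ is the minimum of $\max_D\sum_tw_{D,t}$ over weights $w_{D,t}\ge0$ such that

$$\sum_{t\in D\triangle D'}\sqrt{w_{D,t}w_{D',t}}\ge1\quad\text{whenever }q(D)\ne q(D').$$

$\mathrm{ADV}^\pm(q)$ is the minimum of $\max_D\sum_t\|v_{D,t}\|^2$ over real vectors $v_{D,t}$ such that

$$\sum_{t\in D\triangle D'}\langle v_{D,t},v_{D',t}\rangle=1\quad\text{whenever }q(D)\ne q(D').$$

One has $1\le\mathrm{ADV}^+\le\mathrm{ADV}^\pm\le n$, and both bounds equal $n$ for the parity of $|D|$.

**Theorem 1** (Høyer et al., 2007; Reichardt, 2011). For every query, $\mathrm{ADV}^\pm(q)$ is within absolute constant factors of the bounded-error quantum query complexity $\mathrm Q(q)$.

### 4.2 Tight Bounds on the Stability of SPGNNs

We first show that every database has a single unit of sensitivity to divide among the tuples.

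**Theorem 2.** For every encoding and every SPGNN, there are numbers $p_{D,t}\ge0$ with $\sum_tp_{D,t}\le1$ such that, for all $D,D'\subseteq[n]$,

$$\|\Phi_D-\Phi_{D'}\|^2\le4MR\sum_{t\in D\triangle D'}\sqrt{p_{D,t}\,p_{D',t}}, \tag{2}$$

$$\|\Phi_D-\Phi_{D'}\|^2\le2M^2\sum_{t\in D\triangle D'}p_{D,t}. \tag{3}$$

Appendix A.1 gives the proof. If the network answers $q$, then (2) shows that the weights $36MR\,p_{D,t}$ are feasible in Definition 4.1.

**Corollary 2.1.** On any encoding, an SPGNN that answers $q$ has $MR\ge\mathrm{ADV}^+(q)/36$.

The matching construction lists the tuples repeatedly along a path.

**Definition 4.2** (Path and Ring). Let $\kappa,\delta>0$. Assign node $u\in[N]$ to the tuple $t\equiv u\pmod n$, and let $P_D$ be the diagonal 0/1 matrix marking the nodes whose tuple is in $D$. Set

$$S_D=\kappa K+P_D,\qquad K=\mathrm{diag}(1,\dots,N)+\delta C.$$

For **Path**, $N=10n^2+1$ and $C$ is the adjacency matrix of the path $1,2,\dots,N$. For **Ring**, $N=n$ and $C$ has one further edge $\{n,1\}$, of weight $-1$.

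Both encodings are additive, with $\rho=1$. All weights of Path are nonnegative.

**Theorem 3.** For each $n$ there are $\kappa,\delta$ such that, on both Path and Ring, every query $q$ is answered by a ReLU network with $R\le1$ and $M\le18\,\mathrm{ADV}^+(q)$.

Appendix A.2 gives the proof. Taking the infimum over all encodings and all normalized SPGNNs that answer $q$, we obtain our main result:

$$\frac{\mathrm{ADV}^+(q)}{36}\ \le\ \inf M\ \le\ 18\,\mathrm{ADV}^+(q).$$

**Remark 1** By (3), the squared changes caused by the $n$ single-tuple updates of a database sum to at most $2M^2$. On Path, (1) only gives $nM^2$.

**Remark 2** For additive encodings, $\rho\|W_l\|_{op}=\|T_{l,[n]}-T_{l,\emptyset}\|_{op}\le2h_l$, so $M\le2LR$. A normalized network that answers $q$ thus has at least $\mathrm{ADV}^+(q)/72$ layers. This holds for every width, and even on graphs of diameter one.

**Remark 3** The results concern the certificate $M$, which can exceed the true Lipschitz constant. The upper bounds are for $M$, and not for its larger entrywise form in SGE. We do not control the size of the networks, and the parameter $\kappa$ is large.

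### 4.3 Linear Networks

**Theorem 4.** On any additive encoding, a linear network that answers $q$ has $M\ge\mathrm{ADV}^\pm(q)/3$. Conversely, for every $q$ there are an additive encoding and a linear network answering $q$ with $R\le1$ and $M\le19\,\mathrm{ADV}^\pm(q)$.

Appendix A.3 gives the proof. By Theorem 1, the linear optimum is $\Theta(\mathrm Q(q))$. Here the encoding depends on $q$, and $S_\emptyset$ may be signed and exponentially large.

## 5 Application: The Stability of Relational Queries

The proofs for this section are in Appendix A.4.

**Conjunctive queries** The first result covers every union of conjunctive queries with at most $k$ atoms per disjunct.

**Corollary 5.** Let $q$ be total and monotone, and suppose its minimal true databases have at most $k$ tuples. Let $c$ be the largest size of an inclusion-minimal set of tuples whose deletion from $[n]$ falsifies $q$. On any encoding, every SPGNN answering $q$ has $M\ge\sqrt{c/18}$. On Path, a normalized ReLU network achieves $M\le18\sqrt{kc}$.

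For a fixed union of conjunctive queries, the optimum is therefore $\Theta(\sqrt c)$ on every set of candidate tuples. Testing whether a table is empty already costs $\Theta(\sqrt n)$. So although (1) does not mention the size of the graph, its constant must grow with the data even for this query.

**The value of the nonlinearity** The next result compares normalized ReLU networks on Path with arbitrary linear networks on arbitrary additive encodings.

**Corollary 6.** (a) For each $\varepsilon>0$, there is a family of total queries for which ReLU networks achieve $M=O(\sqrt{n\log n})$, while linear networks need $M=\Omega(n^{1-\varepsilon})$.

(b) There is a family of non-total queries for which ReLU networks achieve $M\le72$, while linear networks need $M=\Omega(n)$.

The gap in (b) has the largest possible order, since both adversary bounds lie in $[1,n]$.

**Comparing constructions** The 5-DB graph of SGE has nodes for relations, attributes, values, tuples and cells. A present tuple is joined to its relation and to its cells, and each of its cells is joined to an attribute and a value. We use the adjacency matrix, which gives an additive encoding.

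**Corollary 7.** Consider one binary relation with candidate tuples $[m]\times[m]$, so that $n=m^2$. Let $q$ ask whether every value in $[m]$ occurs in the first column. On 5-DB, every SPGNN answering $q$ has $MR\ge n^{3/4}/216$. On Path, a normalized ReLU network achieves $M\le18\sqrt n$.

## 6 Conclusion

The best stability certificate of a normalized network that answers a query is, up to constants, the query's positive-weight adversary bound. For linear networks on additive encodings it is the quantum query complexity. One encoding is optimal for all queries, but it identifies tuples by loop weights and we run very deep networks on it. We leave open whether the optimum can be reached on unweighted graphs, or with depth $O(\mathrm{ADV}^+(q))$.

## A Proofs

### A.1 Proof of Theorem 2

We may assume $M,R>0$, since otherwise $\Phi_D$ does not depend on $D$.

**Rescaling** Divide $X^{(0)}$ by its norm, and $U_l,W_l$ by $h_l$. Replace $\sigma_l(z)$ by $\sigma_l(c_lz)/c_l$, where $c_l=\|X^{(0)}\|h_1\cdots h_l$. The new network outputs $\Phi_D/R$. Its layers are nonexpansive for every $D\subseteq[n]$, and all its feature matrices have norm at most $1$. For its weights, put $\tau_l=\rho\|W_l\|_{op}$. Then $\tau:=\sum_l\tau_l=M/R$.

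The following lemma, a form of the Schur test, divides the energy of a signal among the tuples.

**Lemma 8.** There are seminorms $\|\cdot\|_t$ on feature matrices such that $\sum_t\|X\|_t^2\le\|X\|^2$, $\|XW\|_t\le\|W\|_{op}\|X\|_t$, and

$$|\langle Y,(S_D-S_{D'})X\rangle|\le\rho\sum_{t\in D\triangle D'}\|Y\|_t\|X\|_t. \tag{4}$$

Moreover, $\langle Y,E_tX\rangle=\rho\langle\alpha_t(Y),\beta_t(X)\rangle$ for linear maps with $\|\alpha_t(X)\|=\|\beta_t(X)\|=\|X\|_t$.

*Proof.* Take a Perron vector on each connected component of $\sum_tE_t$. This gives a positive vector $\nu$ with $\sum_tE_t\nu\le\rho\nu$. Writing $X_u$ for row $u$, define

$$\alpha_t(X)=\Big(\sqrt{\tfrac{E_t(u,v)\nu_v}{\rho\nu_u}}\,X_u\Big)_{u,v},\qquad \beta_t(X)=\Big(\sqrt{\tfrac{E_t(u,v)\nu_u}{\rho\nu_v}}\,X_v\Big)_{u,v}.$$

Since $E_t$ is symmetric, these have the same norm, which we call $\|X\|_t$. All claims except (4) follow directly.

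Changing one tuple at a time shows that $|S_D-S_{D'}|\le\sum_{t\in D\triangle D'}E_t$ entrywise. By Cauchy–Schwarz, $\sum_{u,v}E_t(u,v)\|Y_u\|\|X_v\|\le\rho\|Y\|_t\|X\|_t$. This proves (4). ∎

*Proof of Theorem 2.* In the rescaled network on $D$, let $x_{l,t}=\|X^{(l-1)}\|_t$ and $y_{l,t}=\|T_{l,D}X^{(l-1)}\|_t$. Set

$$p_{D,t}=\frac1{2\tau}\sum_l\tau_l\,(x_{l,t}^2+y_{l,t}^2).$$

Then $\sum_tp_{D,t}\le1$. Primes will denote the same quantities on $D'$. Let $d_l$ be the distance between the two feature matrices after layer $l$, so that $d_0=0$.

Fix a layer and drop its index. Let $X,X'$ be its inputs and put $Z=T_DX-T_{D'}X'$, so that $d_l\le\|Z\|$. Define an intermediate database $D''$, depending on the layer, that agrees with $D'$ on the tuples with $x_t\le x_t'$ and with $D$ on the others. Then

$$Z=T_{D''}(X-X')+(S_D-S_{D''})XW+(S_{D''}-S_{D'})X'W.$$

Take the inner product with $Z$. The first term contributes at most $(\|Z\|^2+d_{l-1}^2)/2$. By (4) and the choice of $D''$, the other two contribute at most $\tau_l\sum_{t\in D\triangle D'}\|Z\|_t\min(x_t,x_t')$. Furthermore,

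$$\|Z\|_t\min(x_t,x'_t)\le y_tx_t'+y_t'x_t\le\sqrt{x_t^2+y_t^2}\,\sqrt{x_t'^2+y_t'^2}.$$

Therefore

$$d_l^2\le d_{l-1}^2+2\tau_l\sum_{t\in D\triangle D'}\sqrt{x_{l,t}^2+y_{l,t}^2}\,\sqrt{x_{l,t}'^2+y_{l,t}'^2}.$$

Summing over $l$ and applying Cauchy–Schwarz gives $d_L^2\le4\tau\sum_{t\in D\triangle D'}\sqrt{p_{D,t}p_{D',t}}$. Multiplying by $R^2$ proves (2).

For (3), write $Z=T_{D'}(X-X')+(S_D-S_{D'})XW$. Lemma 8 gives

$$d_l\le d_{l-1}+\tau_l\Big(\sum_{t\in D\triangle D'}x_{l,t}^2\Big)^{1/2}.$$

Summing and applying Cauchy–Schwarz gives $d_L^2\le2\tau^2\sum_{t\in D\triangle D'}p_{D,t}$. Multiply by $R^2$ again. ∎

### A.2 Proof of Theorem 3

Operations that use only the fixed matrix $K$ will contribute $O(1/\kappa)$ to $M$. We first show that they can process and move information with arbitrarily small loss. We then show how to read the database at cost $\pi/2$, and that $O(\mathrm{ADV}^+(q))$ reads suffice.

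For small $\delta$, the matrix $K$ has distinct eigenvalues $\lambda_1,\dots,\lambda_N$. First-order perturbation theory gives orthonormal eigenvectors

$$\varphi_j=e_j+\delta\sum_{u\ne j}\frac{C_{uj}}{j-u}\,e_u+O(\delta^2). \tag{5}$$

A *filter* is a map $X\mapsto\sum_j\varphi_j\varphi_j^TXH_j$ with $\|H_j\|_{op}\le1$ for all $j$. A *circuit* is a finite composition of filters and of ReLUs applied to some of the features. Circuits are nonexpansive and positively homogeneous. They can be run in parallel on disjoint sets of features.

**Rotations** View two features as a complex signal $\psi$, and let $s>0$. If $\|S\|_{op}\le\Lambda$, the layer

$$\psi\mapsto(1+s^2\Lambda^2/k^2)^{-1/2}\,(I+\mathrm isS/k)\,\psi \tag{6}$$

is nonexpansive and has $\|W\|_{op}\le s/k$. Its $k$-th power tends to $e^{\mathrm isS}$. Hence nonexpansive layers with $\sum_l\|W_l\|_{op}\le s$ approximate $e^{\mathrm isS}$. The cost is the same when we act on many pairs of features at once and leave the others unchanged.

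**Lemma 9.** Let $\Lambda=\|K\|_{op}+1$. Every filter is a limit of linear networks on $K$ whose layers satisfy $\|U+\lambda W\|_{op}\le1$ for all $|\lambda|\le\Lambda$.

*Proof.* Let $\mathcal C$ be the set of tuples $(H_1,\dots,H_N)$ arising as such limits. It contains the constant tuples of contractions, and is closed under products, direct sums, transposes and limits.

By (6) followed by a constant rotation, $\mathcal C$ contains the scalar response $\cos(s(\lambda-\lambda_j))$. For small $s$, its powers converge on the spectrum to the indicator $\chi_j$ of $\lambda_j$.

We now use the Zeno construction of Kwiat et al. (1995). Start from two features $(z,0)$. Repeat $k$ times: rotate them by $\pi/(2k)$, then multiply the second by $\chi_j$. The result is $(0,z)$ at $\lambda_j$, and $(\cos^k(\pi/2k)\,z,0)$ at the other eigenvalues. So $z\mapsto((1-\chi_j)z,\chi_jz)$ belongs to $\mathcal C$.

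Doing this for each $j$ in turn gives the map $z\mapsto(\chi_1z,\dots,\chi_Nz)$, for any number of features. Apply this map, then the constant contraction $\bigoplus_jH_j$, and then the transposed map $(z_j)_j\mapsto\sum_j\chi_jz_j$. The composition is the given filter. ∎

**Lemma 10.** Let $z_1,\dots,z_m$ be linearly independent. Suppose $\|z_i'\|=\|z_i\|$ and $\langle z_i',z_j'\rangle\ge\langle z_i,z_j\rangle$ for all $i,j$. For every $\eta>0$, some composition $g$ of linear contractions and coordinate ReLUs satisfies $\|g(z_i)-z_i'\|\le\eta$ for all $i$.

*Proof.* Let $G,G'$ be the two Gram matrices. We may assume that $G'$ is positive definite. Indeed, we can use the targets $(\sqrt{1-\epsilon}\,z_i',\sqrt\epsilon\,z_i)$ for a small $\epsilon$, and discard the second block at the end. The segment from $G$ to $G'$ is then uniformly positive definite. The matrix $B=G'-G$ has nonnegative entries and zero diagonal.

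Suppose the current vectors have Gram matrix $G_*$, and let $y\in\mathbb R^m$ satisfy $yy^T\preceq G_*$. An isometry of their span, extended by zero, maps them to vectors $(\xi_i,y_i)$, where the $\xi_i$ have Gram matrix $G_*-yy^T$. A ReLU on the last coordinate then produces the Gram matrix $G_*-yy^T+y_+y_+^T$. For $y=a(e_i-\theta e_j)$ with $a,\theta\ge0$, this equals

$$G_*+a^2\theta\,(e_ie_j^T+e_je_i^T)-a^2\theta^2e_je_j^T.$$

Make $k$ passes over the pairs $i<j$, using $\theta=k^{-1/2}$ and $a^2=B_{ij}k^{-1/2}$. Each pass adds $B/k$ and subtracts a diagonal matrix of size $O(k^{-3/2})$. All intermediate Gram matrices are thus within $O(k^{-1/2})$ of the segment. Since $\|y\|^2=O(k^{-1/2})$, every step is admissible when $k$ is large.

The final Gram matrix $G_k$ tends to $G'$. Map the final vectors isometrically to the columns of $G_k^{1/2}$. Then apply the isometry that takes the columns of $G'^{1/2}$ to the $z_i'$. ∎

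Applied at every node, such a map $g$ is a circuit, and it keeps zero rows zero.

Call $(u,v)$ an *arc* if $u\ne v$ and $C_{uv}/(v-u)>0$. The arcs are the pairs $(u,u+1)$ and, in Ring, the pair $(n,1)$.

**Lemma 11.** Let $\eta>0$. For all sufficiently small $\delta>0$, whenever $v$ is reachable from $u$ along arcs, some circuit maps the signal $e_u$ to within $\eta$ of $e_v$.

*Proof.* Errors add under composition, so it suffices to treat one arc. Put

$$B=\frac{v-u}{2\delta C_{uv}}\,(e_ue_v^T+e_ve_u^T),\qquad b_j=\varphi_j^TB\varphi_j.$$

The matrix $B$ has nonnegative entries and zero diagonal. By (5), $b\to e_v-e_u$ as $\delta\to0$.

For a positive vector $\mu$, let $X(\mu)$ be the matrix with columns $\sqrt{\mu_j}\,\varphi_j$. Its rows are independent, with Gram matrix $G=\sum_j\mu_j\varphi_j\varphi_j^T$. Suppose $0\le s\|B\|_{op}<\min_j\mu_j$. By Lemma 10, circuits take $X(\mu)$ arbitrarily close to $X'=(G+sB)^{1/2}$. Since $\|\varphi_j^TX'\|^2=\mu_j+sb_j$, a filter takes $X'$ exactly to $X(\mu+sb)$.

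Fix $\theta>0$ and let $\mu=e_u+\theta\mathbf 1$. For small $\delta$, all entries on the segment from $\mu$ to $\mu+b$ are at least $\theta/2$. Finitely many of the preceding steps therefore take $X(\mu)$ arbitrarily close to $X(\mu+b)$.

As $\delta\to0$, these two matrices are within $\sqrt{N\theta}+o(1)$ of $e_ue_u^T$ and $e_ve_v^T$, respectively. Precompose with $x\mapsto xe_u^T$ and postcompose with $X\mapsto Xe_v$. The resulting circuit maps $e_u$ to within $2\sqrt{N\theta}+o(1)$ of $e_v$. Choose $\theta$ small, and then $\delta$. ∎

**Lemma 12.** Let $\eta>0$. For all sufficiently small $\delta$, there are arbitrarily large $\kappa$ such that $\|e^{\mathrm i\pi S_D/2}-e^{\mathrm i\pi P_D/2}\|_{op}\le\eta$ for all $D$.

*Proof.* As $\kappa\to\infty$, the eigenvalues of $S_D$ are $\kappa\lambda_j+\varphi_j^TP_D\varphi_j+O(1/\kappa)$, and its eigenprojections tend to $\varphi_j\varphi_j^T$. By Dirichlet's simultaneous approximation theorem, there is a sequence $\kappa\to\infty$ along which $e^{\mathrm i\pi\kappa\lambda_j/2}\to1$ for all $j$. Along this sequence,

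$$e^{\mathrm i\pi S_D/2}\to\sum_je^{\mathrm i\pi\varphi_j^TP_D\varphi_j/2}\,\varphi_j\varphi_j^T.$$

By (5), the right side tends to $e^{\mathrm i\pi P_D/2}$ as $\delta\to0$. ∎

*Proof of Theorem 3.* Put $\eta=1/(5000n)$. Fix $\delta$ as in Lemmas 11 and 12, and consider the values of $\kappa$ supplied by Lemma 12. For Ring, read node indices modulo $n$. (The sequence in Lemma 12 can be chosen for both encodings together.)

Let $w$ be optimal weights for $\omega=\mathrm{ADV}^+(q)$, and set $r=\lceil10\omega\rceil$. Then $r\le10n$ and $r\le11\omega$.

**Ideal states** For $0\le k\le r$, define the unit vectors

$$a_0^k=(1,0),\qquad a_1^k=\Big(1-\tfrac kr,\ \sqrt{1-(1-\tfrac kr)^2}\Big).$$

For $D\in\mathcal D$, define the nonnegative vector

$$z_D^k=\Big(a^k_{q(D)},\ \big(\sqrt{w_{D,t}/r}\big)_{t\in[n]},\ \tfrac1{20}e_D\Big)\in\mathbb R^2\oplus\mathbb R^n\oplus\mathbb R^{\mathcal D}.$$

Its norm is at most $1.05$. The second block is the catalyst, and the third ensures linear independence. The ideal feature matrix after $k$ rounds has row $z_D^k$ at node $kn+1$, and zero rows elsewhere.

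**One round** We perform four steps.

1. For each $t$, move catalyst feature $t$ to node $kn+t$, using Lemma 11.
2. Pair each catalyst feature with a zero feature, and apply $e^{\mathrm i\pi S_D/2}$ to all these pairs. Ideally, the pair $(y,0)$ at node $kn+t$ becomes $(0,y)$ if $t\in D$, and is unchanged otherwise.
3. Move all features to node $(k+1)n+1$. Call the ideal row there $\tilde z_D^k$.
4. Use Lemma 10 to map $\tilde z_D^k$ to $z_D^{k+1}$, simultaneously for all $D\in\mathcal D$.

In steps 1 and 3, each ideal feature is a nonnegative multiple of a basis signal that does not depend on $D$. By positive homogeneity, the same circuits work for all $D$.

Step 4 is admissible for the following reasons. The vectors $\tilde z_D^k$ are independent, and

$$\langle\tilde z_D^k,\tilde z_{D'}^k\rangle=\langle z_D^k,z_{D'}^k\rangle-\frac1r\sum_{t\in D\triangle D'}\sqrt{w_{D,t}w_{D',t}},$$

$$\langle z_D^{k+1},z_{D'}^{k+1}\rangle=\langle z_D^k,z_{D'}^k\rangle-\frac1r\,\mathbf 1[q(D)\ne q(D')].$$

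By the feasibility of $w$, the second quantity is at least the first. They are equal when $D=D'$.

**Errors** On ideal inputs, each of steps 1–3 errs by at most $1.05\eta$, and step 4 by at most $\eta$. All steps are nonexpansive, so the $r$ rounds together err by at most $5r\eta\le0.01$.

The actual input is $X^{(0)}=e_1$, padded with zero features. Its distance from the ideal initial matrix is at most $\sqrt{\omega/r+1/400}<0.321$. We output the second feature, whose ideal value at node $o=rn+1$ is $q(D)$. The total error is below $0.331$.

**Realization** By Lemma 9, replace every filter by a linear network, accurately enough that the total error stays below $0.332$. These networks do not depend on $\kappa$. Divide their matrices $W$ by $\kappa$, so that on $S_D$ they act as they would on $K+P_D/\kappa$. For $\kappa\ge1$ their layers are nonexpansive. As $\kappa\to\infty$, both the additional error and their contribution to $\sum_l\|W_l\|_{op}$ tend to zero. There are finitely many queries on $[n]$, so one large $\kappa$ serves them all.

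Finally, realize each step 2 by (6), keeping the total error below $1/3$. All $h_l$ are at most $1$, so $R\le1$. For large $\kappa$,

$$M\le\sum_l\|W_l\|_{op}\le\frac{\pi r}2+O(1/\kappa)\le18\,\omega.\qquad∎$$

### A.3 Proof of Theorem 4

**Lower bound** Let $g(D)=\Phi_D(o)$. Rescale as in Appendix A.1, and write $X_D^{(l)}$ for the rescaled feature matrices. Put $B_{l,D}=T_{l+1,D}^*\cdots T_{L,D}^*e_o$, which has norm at most $1$. Telescoping gives

$$g(D)-g(D')=R\sum_l\big\langle B_{l,D'},\,(S_D-S_{D'})X_D^{(l-1)}W_l\big\rangle.$$

Let $s_{D,t}=1$ if $t\in D$, and $s_{D,t}=-1$ otherwise. For $q(D)=1$ and $q(D')=0$, define

$$u_{D,t}=s_{D,t}\bigoplus_l\sqrt{R\tau_l}\;\beta_t\Big(\frac{X_D^{(l-1)}W_l}{\|W_l\|_{op}}\Big),\qquad u_{D',t}=\bigoplus_l\sqrt{R\tau_l}\;\alpha_t(B_{l,D'}),$$

omitting the layers with $W_l=0$. By Lemma 8, $\sum_t\|u_{D,t}\|^2\le R\tau=M$ for every $D\in\mathcal D$. By additivity, $S_D-S_{D'}=\sum_{t\in D\triangle D'}s_{D,t}E_t$. Hence, for $q(D)=1$ and $q(D')=0$,

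$$\sum_{t\in D\triangle D'}\langle u_{D,t},u_{D',t}\rangle=g(D)-g(D').$$

Define $f_D\in L^2(0,\infty)$ by $f_D(z)=e^{-z|g(D)-1/2|}$. Since $|g(D)-1/2|\ge1/6$, we have $\|f_D\|^2\le3$. For the pairs above, $\langle f_D,f_{D'}\rangle=1/(g(D)-g(D'))$. So the vectors $v_{D,t}=u_{D,t}\otimes f_D$ are feasible, and $\mathrm{ADV}^\pm(q)\le3M$.

**Upper bound** Let $v_{D,t}\in\mathbb R^d$ be optimal for $\omega=\mathrm{ADV}^\pm(q)$, and put $\gamma=1/(12\omega)$. The nodes are $o$, one node for each $D\in\mathcal D$, and two sets $V_t^0,V_t^1$ of $d$ nodes for each tuple $t$. Let $E_t$ be the coordinatewise matching between $V_t^0$ and $V_t^1$, and write $E_D=\sum_{t\in D}E_t$.

Define a signal $\psi_D$ with value $1$ at $o$ and $\sqrt\gamma$ at node $D$. If $q(D)=1$, it equals $\sqrt\gamma\,s_{D,t}v_{D,t}$ on each $V_t^1$. If $q(D)=0$, it equals $\sqrt\gamma\,v_{D,t}$ on each $V_t^0$. Its other entries vanish. These signals are linearly independent, and $\|\psi_D\|^2\le1+2\gamma\omega=7/6$. Moreover,

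$$\langle\psi_{D'},(E_D-E_{D'})\psi_D\rangle=\gamma\,(q(D)-q(D'))\,\langle\psi_{D'},\psi_D\rangle. \tag{7}$$

Indeed, both sides vanish for equal answers, and both equal $\gamma$ when $q(D)=1$ and $q(D')=0$.

Let $\Psi$ have columns $\psi_D$, and let $\Xi$ have columns $(\gamma q(D)I-E_D)\psi_D$. Equation (7) says that $\Psi^T\Xi$ is symmetric. With $\Psi^+$ the pseudoinverse, put

$$S_\emptyset=\Xi\Psi^++(\Xi\Psi^+)^T-(\Psi^+)^T\Psi^T\Xi\Psi^+.$$

This matrix is symmetric and satisfies $S_\emptyset\Psi=\Xi$. So the additive encoding $S_D=S_\emptyset+E_D$, which has $\rho=1$, satisfies $S_D\psi_D=\gamma q(D)\psi_D$.

The spectral measure of $e_o$ for $S_D$ thus has mass at least $6/7$ at $\gamma q(D)$. For $s=\pi/(2\gamma)$, it follows that

$$|\langle e_o,\sin(sS_D)e_o\rangle-q(D)|\le2/7.$$

Approximate $e^{\mathrm isS_D}e_o$ by (6) and output the imaginary part. This linear network answers $q$ with $R\le1$ and $M\le s=6\pi\omega<19\omega$. ∎

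### A.4 Proofs of the Corollaries

The weights used below are the usual certificate weights (Špalek & Szegedy, 2006).

*Proof of Corollary 5.* Take a maximal false database $D$ that omits $c$ tuples. One of them has $p_{D,t}\le1/c$, and adding it makes $q$ true. By (3), $1/9\le2M^2/c$.

For the upper bound, give a true database $D$ weight $\sqrt{c/k}$ on each tuple of one minimal true subset. Give a false database $D'$ weight $\sqrt{k/c}$ on each tuple outside one maximal false superset. The two supports share a tuple, which lies in $D\setminus D'$. So $\mathrm{ADV}^+(q)\le\sqrt{kc}$, and Theorem 3 applies. ∎

*Proof of Corollary 6.* (a) Belovs & Špalek (2013) prove the following for fixed $k$. Deciding whether some $k$ of $m$ given elements of a finite abelian group of order at least $m^k$ sum to zero takes $\Omega(m^{k/(k+1)})$ quantum queries.

Take the group $\mathbb Z_2^b$ with $b=\lceil k\log_2m\rceil$, and store the elements as a subset of $[m]\times[b]$, so that $n=mb$. A query to one bit is simulated by two queries to an element. Hence $\mathrm Q(q)=\Omega((n/\log n)^{k/(k+1)})$. For large $k$, Theorems 1 and 4 give the linear lower bound.

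Give a true database weight $\sqrt{n/(kb)}$ on the $kb$ positions of one solution. Give a false database weight $\sqrt{kb/n}$ on all positions. These weights are feasible, so $\mathrm{ADV}^+(q)\le\sqrt{kbn}$.

(b) We use a counting argument in the spirit of Buhrman et al. (2008). By the Gilbert–Varshamov bound, there is a family $\mathcal D$ of $2^{\Omega(n)}$ databases at pairwise distance at least $n/4$. The constant weights $4/n$ show that every query on $\mathcal D$ has $\mathrm{ADV}^+\le4$.

Suppose all these queries have $\mathrm Q\le T$. The acceptance probability of a $T$-query algorithm is a multilinear polynomial of degree at most $2T$ (Beals et al., 2001). Such polynomials then realize every strict sign pattern on $\mathcal D$, so they span $\mathbb R^{\mathcal D}$. Thus $\sum_{i\le2T}\binom ni\ge|\mathcal D|$, which forces $T=\Omega(n)$. Apply Theorems 1, 3 and 4. ∎

*Proof of Corollary 7.* The upper bound is Corollary 5 with $k=c=m$.

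For the lower bound, rescale as in Appendix A.1. The relation node has degree $m^2$ in the full graph, so $\rho\ge m$. Let $\Pi_t$ project onto the tuple node and the two cell nodes of $t$. These node sets are disjoint for different tuples. Every edge of $E_t$ meets the set of $t$, so $E_t=\Pi_tE_t+(I-\Pi_t)E_t\Pi_t$. Also $\|E_t\|_{op}\le3$, since its maximum degree is $3$.

Let $D$ contain one independent, uniformly random tuple for each first coordinate. Choose $t$ uniformly in $D$, and put $D'=D\setminus\{t\}$. Conditionally on either $D$ or $D'$, the tuple $t$ is uniform among $m$ possibilities. Hence $\mathbb E\|\Pi_tX\|\le m^{-1/2}$ for every $X$ of norm at most $1$ that is a function of $D$ alone or of $D'$ alone.

In one layer, write $Y=T_DX$, $Y'=T_{D'}X'$ and $Z=Y-Y'=T_D(X-X')+E_tX'W$. Taking the inner product with $Z$, and using $\|Z\|\le2$, gives

$$d_l^2-d_{l-1}^2\le2|\langle Z,E_tX'W\rangle|\le6\|W\|_{op}\big(\|\Pi_tY\|+\|\Pi_tY'\|+2\|\Pi_tX'\|\big).$$

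Take expectations and sum over the layers. Since $q(D)=1$ and $q(D')=0$,

$$\frac19\le R^2\,\mathbb E\,d_L^2\le\frac{24MR}{\rho\sqrt m}\le\frac{24MR}{m^{3/2}}.$$

As $m^{3/2}=n^{3/4}$, this is the claimed bound. ∎
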